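# Changing Restraints That May Touch

Claude

*Autonomous unpublished manuscript*

For restricted range approximation on an interval from an extended Chebyshev space of dimension $n+1$, we find how far a nonempty constraint set can move when smooth restraints change by $\varepsilon$ and the set stays nonempty. For restraints bounded in $C^{n+1}$ the worst case has exact order $\varepsilon^{1/(2n)}$. Convergence of the restraints in $C^n$ forces such sets to converge, while convergence in $C^{n-1}$ does not.

---

Let $I=[0,1]$, let $\|\cdot\|$ be the Chebyshev norm on $I$, and let $n\ge1$. The approximants form an $(n+1)$-dimensional subspace $\Phi$ of $C^{n+1}(I)$ in which no nonzero element has more than $n$ zeros in $I$, counting multiplicity (an extended Chebyshev space). The main case is $\Pi_n$, the polynomials of degree at most $n$. For restraints $\mu,\nu$ put

$$K(\mu,\nu)=\{p\in\Phi:\ \mu\le p\le\nu \text{ on } I\}.$$

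Given $f\in C(I)$, seminorms $\|\cdot\|_k$ and restraints $\mu_k,\nu_k$, $k\geq 0$, we write $K_k=K(\mu_k,\nu_k)$ and let $p_k$ minimize $\|f-p\|_k$ over $K_k$.

Dunham [1], extending Kripke [2], showed that if $K_k\to K_0$ and the seminorms converge pointwise to a norm $\|\cdot\|_0$, then $\{p_k\}$ has accumulation points and all of them solve the limiting problem. He left open when $K_k\to K_0$ for general restraints changing on both sides. He took an example in $\Pi_1$ as evidence against any general theory for restraints that touch. We show that such a theory exists, and determine the smoothness it needs and the best rate it can give.

Let $\omega$ be continuous, concave and nondecreasing on $I$, with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(t)\ge t$ and $\omega(t)/t$ is nonincreasing. For $F\in C^n(I)$ let $|F|_\omega$ be the least $M$ such that

$$\|F^{(j)}\|\le M\quad(0\le j\le n),\qquad |F^{(n)}(x)-F^{(n)}(y)|\le M\omega(|x-y|).$$

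For $0\le\varepsilon\le1$ define $h\in I$ and $\Omega(\varepsilon)$ by

$$h\,\omega(h)=\varepsilon^{1/n},\qquad \Omega(\varepsilon)=\omega(h).$$

Thus $\omega(t)=t^\alpha$, $0<\alpha\le 1$, gives $\Omega(\varepsilon)=\varepsilon^{\alpha/(n(1+\alpha))}$. Finally, let $\psi$ satisfy $\psi^{(n)}=(n+1)!\,\omega$, with all derivatives of lower order vanishing at $0$.

**THEOREM.** *Let $0<\varepsilon\le1$.*

(i) *The set $K(-\psi,x^n)$ is nonempty, and some element of $K(-\psi,x^n+\varepsilon)$ is at distance at least $c\,\Omega(\varepsilon)$ from it. Here $c>0$ depends only on $\Phi$.*

(ii) *Let $|\mu|_\omega,|\nu|_\omega\le M$ and let $K(\mu,\nu)$ be nonempty. Then every element of $K(\mu-\varepsilon,\nu+\varepsilon)$ is within $C\,\Omega(\varepsilon)$ of $K(\mu,\nu)$. Here $C$ depends only on $\Phi$ and $M$.*

The restraints in (i) have $|\cdot|_\omega\le(n+1)!$, so the two bounds match. For $\omega(t)=t$ the limiting restraints in (i) are $-x^{n+1}$ and $x^n$. Hence no further smoothness improves the exponent $1/(2n)$.

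*Proof of* (i). Since $\omega(t)\ge t\omega(x)/x$ for $t\le x$, integration gives $\psi(x)\ge x^n\omega(x)$. Also $\psi(x)=o(x^n)$ as $x\to0$.

Hermite interpolation from $\Phi$ is uniquely solvable. Hence there are $g,g_1\in\Phi$ with $g\sim x^n$ and $g_1\sim x^{n-1}$ as $x\to0$. As $g$ can have no other zero, $g/x^n$ is continuous and positive on $I$. Adding a large multiple of $g$ to $g_1$ makes $g_1/x^{n-1}$ positive on $I$ too. After multiplying by positive constants we have

$$0\le g\le xg_1\le x^n. \tag{1}$$

Clearly $0\in K(-\psi,x^n)$. Any element of this set is $O(x^n)$ at $0$ and so equals $tg$ for some $t$. As $\psi=o(x^n)$, we have $t\ge0$. Now take

$$q=\omega(h)\,(hg_1-g). \tag{2}$$

By (1), $q\ge0$ on $[0,h]$ and $q\ge-\omega(h)x^n\ge-\psi$ on $[h,1]$. Further,

$$q\le\varepsilon^{1/n}x^{n-1}\le\max(x,\varepsilon^{1/n})^n\le x^n+\varepsilon .$$

So $q\in K(-\psi,x^n+\varepsilon)$. For $t\ge0$ the coefficient of $g$ in $q-tg$ is at most $-\omega(h)$. Since $g,g_1$ are independent, $\|q-tg\|\ge c\,\omega(h)$.

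*Proof of* (ii). Constants $C$ depend only on $\Phi$ and $M$ and may change from line to line. We write $[x_0,\dots,x_d]$ for a divided difference and $\delta_x$ for evaluation at $x$.

Let $q\in K(\mu-\varepsilon,\nu+\varepsilon)$. We may suppose $h\le1/2$, since otherwise $\Omega(\varepsilon)\ge1/2$ and the claim is trivial. We may also suppose that some $p^*\in\Phi$ lies strictly between $\mu$ and $\nu$. Indeed, the general case follows by applying this one to $\mu-s,\nu+s$, with $M+1$ for $M$, and letting $s\downarrow0$.

Let $p$ be a point of $K(\mu,\nu)$ nearest to $q$, and put

$$u=q-p,\qquad D=\|u\|,\qquad U=\nu-p,\qquad V=p-\mu .$$

Assume $D>0$. All norms on $\Phi$ are equivalent, so

$$\begin{gathered}U,V\ge0,\qquad |U|_\omega,|V|_\omega\le C,\qquad -V-\varepsilon\le u\le U+\varepsilon,\\ D\le C,\qquad \|u^{(j)}\|\le CD\quad(0\le j\le n+1).\end{gathered} \tag{3}$$

Call a finite sum $\sum c_i\delta_{x_i}$, with distinct nodes, *admissible* if $U(x_i)=0$ whenever $c_i>0$ and $V(x_i)=0$ whenever $c_i<0$. We shall express $D$ through admissible divided differences of $u$ and then estimate these.

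*Step 1: an admissible functional.* By separation there is a functional $\ell$ of norm one on $\Phi$ such that $\ell(u)=D$ and $p$ maximizes $\ell$ over $K(\mu,\nu)$. Let $E$ be the set of admissible functionals $\pm\delta_x$ on $\Phi$. It is compact and all its members are negative at $p^*-p$. Hence the convex cone it generates is closed.

Suppose all members of $E$ are nonpositive at $r\in\Phi$. For each $s>0$ and all small $t>0$, the element $p+t(r+s(p^*-p))$ lies in $K(\mu,\nu)$. Letting $s\downarrow 0$ gives $\ell(r)\le0$. Thus $\ell$ belongs to the cone. By Carathéodory's theorem it is an admissible sum with at most $n+1$ nodes. We use this sum to define $\ell$ on all of $C(I)$.

The map

$$r\mapsto\bigl([x_0]r,\ [x_0,x_1]r,\ \dots,\ [x_0,\dots,x_n]r\bigr)$$

on $\Phi$ depends continuously on $(x_0,\dots,x_n)\in I^{n+1}$, coincident nodes included. It is always invertible, so its inverse is uniformly bounded. Therefore each $P\in\Pi_n$ agrees at the nodes of $\ell$ with an element of $\Phi$ of norm at most $C\|P\|$. It follows that the norm $N(\ell)$ of $\ell$ on $\Pi_n$ is at most $C$.

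*Step 2: decomposition.* We claim that

$$\ell=\sum_j\gamma_j\Lambda_j,\qquad \gamma_j>0,\qquad \sum_j\gamma_j\le C, \tag{4}$$

where each $\Lambda_j$ is admissible and has the form $\pm[x_0,\dots,x_d]$ with $x_0<\dots<x_d$ and $d\le n$.

Divide the nodes of $\ell$, in increasing order, into maximal runs on which the coefficients have one sign. Let there be $d+1$ runs, the last of sign $\sigma$. Choose one node $x_i$ from each run and put $\Lambda=\sigma[x_0,\dots,x_d]$. The coefficients of $\Lambda$ have the same signs as those of $\ell$ at these nodes. Increase $\gamma$ from zero until a coefficient of $\ell-\gamma\Lambda$ first vanishes.

Let $P=\sigma\prod_{i=1}^d(x-t_i)$, where the points $t_i$ separate the runs. Then $(\ell-\gamma\Lambda)(P)\ge0$, $\Lambda(P)=1$ and $\|P\|\le1$. Hence $\gamma\le N(\ell)$. Since $N(\Lambda)\le C$ by the mean value theorem for divided differences, $N(\ell-\gamma\Lambda)\le CN(\ell)$. The remainder $\ell-\gamma\Lambda$ is admissible and has fewer nodes. At most $n+1$ repetitions give (4).

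*Step 3: one divided difference.* We show that each $\Lambda$ occurring in (4) satisfies

$$\Lambda(u)\le3\eta D+C_\eta\,\omega(h)\qquad(0<\eta\le1), \tag{5}$$

where $C_\eta$ may also depend on $\eta$. If $d=0$, then $\Lambda(u)\le\varepsilon\le\omega(h)$. So let $d\ge1$.

We shall use only (3) and admissibility. These are preserved by the reflection $x\mapsto1-x$ and by the change $(u,U,V,\Lambda)\mapsto(-u,V,U,-\Lambda)$. We may therefore assume

$$x_0\le1-x_d,\qquad \Lambda=[x_0,\dots,x_d].$$

Then $U(x_i)=0$ for $d-i$ even and $V(x_i)=0$ for $d-i$ odd.

Put $y_i=x_i$ for $i<d$. Put $y_d=x_d$ if $x_d-x_0\ge h/2$, and $y_d=x_0+h$ otherwise. Since $x_0,h\le1/2$, the interval $J=[y_0,y_d]$ lies in $I$. Its length $L$ is at least $h/2$. By (3),

$$\bigl|[y_0,\dots,y_d]u-\Lambda(u)\bigr|=\bigl|(y_d-x_d)\,[x_0,\dots,x_d,y_d]u\bigr|\le Ch\le C\omega(h). \tag{6}$$

Let $\chi_0=x-y_0$, $\chi_d=y_d-x$, and $\chi_i=(x-y_i)^2$ for $0<i<d$. Define

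$$a=\prod_{d-i\text{ odd}}\chi_i,\qquad b=\prod_{d-i\text{ even}}\chi_i . \tag{7}$$

Both have degree $d$ and are nonnegative on $J$. Their leading coefficients are $1$ and $-1$, respectively. We claim that on $J$

$$V\le Ca,\qquad U\le C\omega(L)\,b+C\omega(h)\,a . \tag{8}$$

At a zero of $U$ or $V$ interior to $I$, the derivative also vanishes. So $V$ vanishes at the zeros of $a$, with multiplicity, and the interpolation remainder formula gives $V(x)=a(x)V^{(d)}(\xi)/d!$. This proves the first inequality. Likewise, with $b_0=b/\chi_d$,

$$U(x)=b_0(x)(x-x_d)\,U^{(d)}(\xi)/d!,\qquad \xi\in J .$$

If $x_d<1$, then $x_d$ is a double zero of $U$. Thus $U$ has at least $d+1$ zeros in $J$, and $U^{(d)}$ vanishes somewhere in $J$. Hence $|U^{(d)}|\le C\omega(L)$ on $J$; for $d<n$ this uses $L\le\omega(L)$. If $x_d=1$, then $x_0=0$ and $L=1$, and the same bound holds. In either case

$$U\le C\omega(L)\,b_0\,|x-x_d|\quad\text{on }J.$$

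This gives (8) when $y_d=x_d$. Otherwise $L=h$ and $b_0|x-x_d|\le hb_0$. On the first three quarters of $J$ we have $hb_0\le4b$. On the last quarter we have $hb_0\le h^d\le4^da$, because the zeros of $a$ lie in the first half of $J$. So (8) holds here too.

Let $v\in\Pi_d$ interpolate $u$ at $y_0,\dots,y_d$. On $J$,

$$|u-v|\le CD\prod_{i=0}^d|x-y_i|\le CDL\sqrt{ab}.$$

Now $D\le C$ and $L^2\le\omega(L)\le1$. By the inequality of the arithmetic and geometric means, the right side is at most $\eta Da+C_\eta\omega(L)b$, and also at most $\eta Db+C_\eta a$. Combining these bounds with (3) and (8) gives

$$-Aa-\beta b-\varepsilon\le v\le A\omega(L)b+\beta a+\varepsilon,$$

where $1\le A\le C_\eta$ and $\beta=\eta D+C\omega(h)$. Set

$$w=v-\beta a+\beta b,\qquad \lambda=A+\beta,\qquad \kappa=A\omega(L)+\beta,\qquad \tau=\varepsilon^{1/n}/L .$$

Then $-\lambda a-\varepsilon\le w\le\kappa b+\varepsilon$ on $J$, and the coefficient of $x^d$ in $w$ is $[y_0,\dots,y_d]u-2\beta$. We also have $\kappa\le\lambda\le C_\eta$ and $\varepsilon\le\lambda(\tau L)^d$. Since $L\ge h/2$,

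$$\tau\le2\omega(h)\le2,\qquad \omega(L)\,\tau=h\omega(h)\frac{\omega(L)}{L}\le2\omega(h)^2 .$$

The lemma of Appendix 1 now yields

$$\begin{aligned}[y_0,\dots,y_d]u&\le2\beta+C\bigl(\sqrt{\lambda\kappa\tau}+\lambda\tau\bigr)\\&\le2\beta+C_\eta\bigl(\omega(h)+\sqrt{\beta\,\omega(h)}\bigr)\le3\beta+C_\eta\,\omega(h).\end{aligned}$$

With (6) this proves (5).

By (4) and (5), $D=\ell(u)\le C\eta D+C_\eta\omega(h)$, where $C$ is independent of $\eta$. Fixing $\eta$ with $C\eta\le1/2$ completes the proof. ∎

*Remark.* A single restraint $\mu\le p^{(r)}\le\nu$ on polynomials of degree at most $n+r$ is covered as well. Apply the theorem to $p^{(r)}\in\Pi_n$ and integrate.

We return to varying norms and constraints. Put $\varepsilon_k=\max(\|\mu_k-\mu_0\|,\|\nu_k-\nu_0\|)$.

**COROLLARY 1.** *Let $\mu_k\to\mu_0$ and $\nu_k\to\nu_0$ in $C^n(I)$, and let $K_k$ be nonempty for $k\ge1$. Then $K_0$ is nonempty and $K_k\to K_0$ in the Hausdorff metric. If also $\|F\|_k\to\|F\|_0$ for all $F\in C(I)$, where $\|\cdot\|_0$ is a norm, then every accumulation point of the bounded sequence $\{p_k\}$ solves the limiting problem.*

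*Proof.* Compactness shows that $K_0$ is nonempty. The $n$th derivatives of the restraints are equicontinuous. Take the least concave majorant of their common modulus of continuity, add $t$, and normalize. This gives an $\omega$ for which $|\mu_k|_\omega$ and $|\nu_k|_\omega$ are bounded. Applying (ii) to both $K_0$ and $K_k$ bounds their Hausdorff distance by $C\Omega(\varepsilon_k)$ for large $k$. The last assertion is then the theorem of [1]. ∎

For the Chebyshev norm the rate passes to the best approximations themselves.

**COROLLARY 2.** *For all $k\ge0$ let $K_k$ be nonempty, $|\mu_k|_\omega,|\nu_k|_\omega\le M$, and $\varepsilon_k\le1$. Let $\mu_0\le f\le\nu_0$ and $\|\cdot\|_0=\|\cdot\|$. Suppose $\bigl|\|F\|_k-\|F\|\bigr|\le\rho_k\|F\|$ on the span of $f$ and $\Phi$. Then $p_0$ is unique and*

$$\|p_k-p_0\|\le C\bigl(\Omega(\varepsilon_k)+\rho_k\bigr),$$

*where $C$ may depend on the limiting problem but not on $k$.*

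*Proof.* Let $e=\|f-p_0\|$. We first establish strong uniqueness:

$$\|f-p\|\ge e+c\,\|p-p_0\|\qquad(p\in K_0) \tag{9}$$

for some $c>0$. We may assume that $e>0$ and that $K_0$ has more than one point. Then $\Delta=\nu_0-\mu_0$ dominates the modulus of a nonzero element of $\Phi$. Hence the zeros of $\Delta$ have finite orders, with sum $m\le n$.

Let $\Phi_0$ consist of the elements of $\Phi$ vanishing at these points to at least these orders. It has dimension $n+1-m$ and contains $K_0-p_0$. Put $U=\nu_0-p_0$ and $V=p_0-\mu_0$. By Taylor's formula $U/\Delta$, $V/\Delta$ and $r/\Delta$, $r\in\Phi_0$, extend continuously to $I$. A nonzero $r/\Delta$ has at most $n-m$ zeros, so $H=\Phi_0/\Delta$ is a Haar space. The compact sets

$$E_+=\{V/\Delta=0\}\cup\{f-p_0=e\},\qquad E_-=\{U/\Delta=0\}\cup\{f-p_0=-e\}$$

are disjoint, because $U/\Delta+V/\Delta=1$ and $-V\le f-p_0\le U$.

No $r/\Delta\in H$ is positive on $E_+$ and negative on $E_-$. Otherwise $p_0+tr$ would be a better element of $K_0$ for small $t>0$. So some convex combination of the functionals $\pm\delta_x$, $x\in E_\pm$, annihilates $H$. By the Haar property it involves more than $\dim H$ points.

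If (9) fails for every $c>0$, a limit of directions $(p-p_0)/\|p-p_0\|$ gives a nonzero $r/\Delta\in H$ which is nonnegative on $E_+$ and nonpositive on $E_-$. It must vanish at all the points just found, which is impossible. This proves (9).

By (ii) choose $p'\in K_0$ and $p''\in K_k$ within $C\Omega(\varepsilon_k)$ of $p_k$ and $p_0$, respectively. From $\|f-p_k\|_k\le\|f-p''\|_k$ we get $\|f-p_k\|\le\|f-p''\|+4M\rho_k$. Hence $\|f-p'\|\le e+C(\Omega(\varepsilon_k)+\rho_k)$. Apply (9) to $p'$. ∎

EXAMPLE 1. The term $\Omega(\varepsilon_k)$ in Corollary 2 cannot be reduced. Keep the Chebyshev norm fixed and take

$$f=\mu_k=-\psi,\qquad \nu_0=x^n,\qquad \nu_k=x^n+\varepsilon_k,\qquad \varepsilon_k\downarrow0 .$$

Then $p_0=0$ and $e=\psi(1)$. Let $q$ be given by (2) with $\varepsilon=\varepsilon_k$, so that $\|f-q\|=\max(\psi+q)$. For large $k$ we have $q\le-c\,\omega(h)$ on $[1/2,1]$, while $\psi+q\le\psi(1/2)+h$ on $[0,1/2]$. Thus $\|f-p_k\|\le e-c\,\Omega(\varepsilon_k)$, and so $\|p_k-p_0\|\ge c\,\Omega(\varepsilon_k)$.

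In particular, approximate $-x^{n+1}$ from $\Pi_n$ subject to $-x^{n+1}\le p\le x^n$. Raising the upper restraint by $\varepsilon$ moves both the best approximation and the least error by amounts of exact order $\varepsilon^{1/(2n)}$.

EXAMPLE 2. No other norm does better. Keep the restraints of Example 1, use any one norm $\|\cdot\|_0$ for all $k$, and let $f=-g$, with $g$ from (1). Then $p_0=0$ and

$$\|f-q\|_0\le\|g\|_0-\omega(h)\bigl(\|g\|_0-h\|g_1\|_0\bigr).$$

Again $\|p_k-p_0\|_0\ge c\,\Omega(\varepsilon_k)$ for large $k$. Since $\Omega(\varepsilon)\ge\omega(\varepsilon^{1/n})$ and $\omega$ may be chosen freely, the convergence in Corollary 1 can be arbitrarily slow.

Dunham [1] verified $K_k\to K_0$ for restraints that enclose their limits, and for one-sided restraints when some approximant is positive. He refers to [3] for a further sufficient condition. If an approximant lies strictly between $\mu_0$ and $\nu_0$ (Slater's condition), convexity gives the rate $O(\varepsilon_k)$, as in Robinson [4]. Conditions of this kind govern the stability of general linear inequality systems [5], and they exclude touching. Gugat [6] gives sufficient conditions for error bounds without them.

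For one fixed system with polynomial data, Hölder error bounds with explicit exponents are given by Li, Mordukhovich, Nghia and Pham [7]. For semidefinite systems they are due to Sturm [8], with recent explicit constants by Nishijima, Li and Lourenço [9]. The worst exponents in these results decrease exponentially with the dimension, and the constants depend on the system. Corollary 1 needs one constant for all $K_k$. Polynomial data alone do not provide this, as Appendix 2 shows.

Chebyshev approximation with fixed touching restraints was studied by Taylor [10]. The argument for (9) is of classical type, and so is the use of strong uniqueness to compare nearby norms [11, Section 11].

## APPENDIX 1: AN EXTREMAL PROBLEM

The point of the following lemma is that its constant does not depend on the spacing of the nodes. The pair $a,b$ is that of the Karlin–Shapley representation of positive polynomials [12]. Inequality (10) below is a form of the Markov–Bernstein–Szegő solution of the weighted Chebyshev problem [13, Addenda A]. We include a proof.

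**LEMMA.** *Let $d\ge1$, $y_0<\dots<y_d$ and $L=y_d-y_0$, and let $a,b$ be given by (7). Let $0<\kappa\le\lambda$, $0<\tau\le2$ and $0\le\varepsilon\le\lambda(\tau L)^d$. If $w\in\Pi_d$ and*

$$-\lambda a-\varepsilon\le w\le\kappa b+\varepsilon\quad\text{on }[y_0,y_d],$$

*then the coefficient $\gamma$ of $x^d$ in $w$ satisfies $\gamma\le C(\sqrt{\lambda\kappa\tau}+\lambda\tau)$, where $C$ depends only on $d$.*

*Proof.* Change the variable affinely and divide $a,b,w,\varepsilon$ by $(L/2)^d$. We may then assume $[y_0,y_d]=[-1,1]$. Let $dm=dx/(\pi\sqrt{1-x^2})$ and $G(F)=\exp\int\log F\,dm$.

Let $S,T$ have degree $d$ and be nonnegative on $[-1,1]$, with leading coefficients $s>0$ and $-t<0$. We claim that

$$G(S+T)\ge2^{-d}\bigl(\sqrt s+\sqrt t\bigr)^2, \tag{10}$$

with equality for $S=sa$, $T=tb$.

By the Fejér–Riesz theorem, $S(\cos\theta)=|P(e^{i\theta})|^2$ and $T(\cos\theta)=|Q(e^{i\theta})|^2$. Here $P=\sum_0^dP_jz^j$ and $Q=\sum_0^dQ_jz^j$ have real coefficients. Comparing coefficients of $e^{id\theta}$ gives

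$$P_0P_d=2^{-d}s,\qquad Q_0Q_d=-2^{-d}t .$$

Take $P_0,Q_0>0$. Write $P^*(z)=z^dP(1/z)$, define $Q^*$ likewise, and put

$$R=\tfrac12(P+P^*)+\tfrac12(Q-Q^*).$$

For $z=e^{i\theta}$,

$$e^{-id\theta/2}R=\operatorname{Re}\bigl(e^{-id\theta/2}P\bigr)+i\operatorname{Im}\bigl(e^{-id\theta/2}Q\bigr)=:X(\theta)+iY(\theta).$$

So $|R|^2\le|P|^2+|Q|^2$ on the unit circle. Also

$$R(0)=\tfrac12(P_0+P_d)+\tfrac12(Q_0-Q_d)\ge2^{-d/2}\bigl(\sqrt s+\sqrt t\bigr).$$

Jensen's formula gives $R(0)^2\le G(S+T)$, which proves (10).

Now let $S=sa$ and $T=tb$. Each of $P,Q$ has $d$ zeros on the unit circle, so $P^*=P$ and $Q^*=-Q$. The bounds for $|R|^2$ and $R(0)$ become equalities. It remains to see that $R$ has no zero in the unit disc.

We have $X^2=sa(\cos\theta)$ and $Y^2=tb(\cos\theta)$. Thus $X$ and $Y$ have simple, strictly alternating zeros, $2d$ in all on $[0,2\pi)$. The argument of $X+iY$ therefore changes by $\pm d\pi$ over $[0,2\pi]$. So $R$ has either $0$ or $d$ zeros in the disc. The second case is excluded because $R(0)=P_0+Q_0$ exceeds $|P_0-Q_0|$, the modulus of the coefficient of $z^d$. This proves the case of equality.

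We may assume $\gamma>0$. Apply (10) to

$$S=w+\lambda a+\varepsilon,\qquad T=\kappa b+\varepsilon-w,$$

and apply the case of equality to $W=\lambda a+\kappa b$. Since $S+T=W+2\varepsilon$,

$$\sqrt{\lambda+\gamma}+\sqrt{\kappa+\gamma}\le\bigl(\sqrt\lambda+\sqrt\kappa\bigr)\,G(1+2\varepsilon/W)^{1/2}. \tag{11}$$

Let $r=4\tau$ and let $z_1,\dots,z_d$ be the zeros of $a$. As $2\varepsilon\le\lambda r^d$ and $W\ge\lambda a$,

$$1+\frac{2\varepsilon}{W}\le1+\frac{r^d}{a}\le\prod_{j=1}^d\Bigl(1+\frac r{|x-z_j|}\Bigr).$$

An interval of length $l$ has $m$-measure at most $C\sqrt l$. Hence

$$\int\log\Bigl(1+\frac r{|x-z_j|}\Bigr)dm=\int_0^\infty m\Bigl\{x:|x-z_j|<\frac r{e^y-1}\Bigr\}\,dy\le C\sqrt r .$$

Since $\tau\le2$, the last factor in (11) is at most $1+C\sqrt\tau$. Using $\sqrt{\lambda+\gamma}\ge\sqrt\lambda$ and $\kappa\le\lambda$, we obtain

$$\sqrt{\kappa+\gamma}\le\sqrt\kappa+C\sqrt{\lambda\tau}.$$

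Squaring proves the lemma. ∎

## APPENDIX 2: SHARPNESS OF THE HYPOTHESES

In each example below $\mu_k=-\nu_k$ and all restraints are polynomials. For $k\ge2$ only $0$ satisfies the constraints, while the limiting problem admits a nonzero approximant. Taking that approximant for $f$ defeats both conclusions on convergence in Corollary 1, whatever the norms.

EXAMPLE 3 (less than $C^n$). This carries the touching example of [1] to order $n$. For any $\Phi$ as in the theorem, let $\nu_0=x^n$ and

$$\nu_k^{(n)}=n!\,\bigl(1-(1-x)^k\bigr),$$

with the derivatives of lower order vanishing at $0$. The $n$th derivatives are uniformly bounded and converge in every $L_s$, $s<\infty$. So $\nu_k\to\nu_0$ in $C^{n-1}$, and even in every Hölder space $C^{n-1,\alpha}$, $\alpha<1$. But $\nu_k=O(x^{n+1})$ at $0$, so $K_k=\{0\}$. The function $g$ of (1) lies in $K_0$.

EXAMPLE 4 (the Haar condition alone). Approximate from the span of $\{1,x^2\}$, which is a Haar space on $I$. Let $\nu_k=(x-1/k)^2$ and $\nu_0=x^2$. An element of $K_k$ has a double zero at $1/k$ and so vanishes identically. But $x^2\in K_0$.

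EXAMPLE 5 (a second restraint). Approximate from $\Pi_n$, $n\ge2$, with $\nu_k=x^{n-2}(x-1/k)^2$ and $\nu_0=x^n$. Impose also the fixed restraint $|p^{(n-1)}|\le n!\,x$. The first restraint makes $p$ a multiple of $\nu_k$, and the second requires $p^{(n-1)}(0)=0$. Since $\nu_k^{(n-1)}(0)\ne0$, we get $p=0$. In the limit $x^n$ satisfies both. Thus two restraints, each covered by the theorem, need not be stable together.
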